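# Why wide is not always wide enough: on the hidden kernels of deep Bayesian linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Aitchison (2020) showed that the hidden kernels of a wide Bayesian linear network interpolate geometrically from the input kernel towards the output kernel. In that result, the number of datapoints $P$ and the depth $L$ stay fixed while the width $N$ grows. We give a non-asymptotic theorem in which all three grow, together with the number of outputs. The logarithmic spectrum of one hidden kernel relative to another is, up to an explicit error, the spectrum of the interpolant's logarithm plus a Gaussian matrix of size $\sqrt{LP/N}$. Within the range of the theorem, and for comparable input and output kernels, the interpolation formula holds if and only if $LP/N\to0$. When $LP/N$ has a positive limit, the formula is replaced by a free convolution with a semicircle law. The proof rests on an exact identity between products and sums of real random matrices.

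---

Deep linear networks are among the few models in which learned representations can be written down. Aitchison (2020) found that, under the posterior, each hidden layer multiplies the kernel by the same matrix, so that
$$K_\ell=(K_LK_0^{-1})^{\ell/L}K_0 .$$
Yang et al. (2023) obtained the same picture as the limit of the posterior when the widths and the number of outputs diverge, with data and depth fixed. Separately, Hanin and Zlokapa (2023) showed that the predictions of a single-output network depend on depth through $LP/N$. It is therefore natural to ask how wide a network must be for the interpolation to be accurate, and what the hidden layers look like at smaller widths.

The main obstacle is that kernels at different layers do not commute, so their logarithms do not add. We show that their spectra nonetheless behave almost as if the logarithms did add. After a toy example, we take two views of this. From the prior view, we prove that the logarithmic spectra of the kernels are exactly those of an additive matrix walk, reweighted by an explicit factor. From the posterior view, we condition this walk on its endpoint and find both its centre and its fluctuations. The centre is the known interpolant. The fluctuations give the threshold $N\gg LP$ and the law that holds at smaller widths.

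## 1 Toy example

Take one datapoint and $n$ layers of width $N$, counting the output layer. The kernels are positive numbers, and under the prior the increments of $\log K_\ell$ are IID. Observing the outputs fixes their sum. The increments remain exchangeable, so
$$\mathbb E\log (K_\ell/K_0)=\tfrac{\ell}{n}\log(K_n/K_0).$$
Thus geometric interpolation is the mean of a random walk bridge. Each increment has prior variance close to $2/N$, which suggests fluctuations of order $\sqrt{n/N}$.

With $P$ datapoints, we might guess that the fluctuation is a $P\times P$ matrix with entries of that order. Its eigenvalues would then have order $\sqrt{nP/N}$, which can be large even when $n\ll N$. We will prove this guess. For example, if $K_n=K_0$, the interpolation formula predicts that the kernel never changes. But if $n,P\to\infty$ with $nP/N\to4$, the limiting spectrum of $K_0^{-1}K_{n/2}$ fills the interval $[e^{-2},e^2]$.

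## 2 Deep linear networks as chains of kernels

Consider a linear network with $L$ hidden layers of width $N\ge P$ and $N_{L+1}$ outputs. The weights are independent centred Gaussians with variance one over the fan-in. If $A_\ell\in\mathbb R^{P\times N_\ell}$ holds the activations of layer $\ell$, its kernel is $K_\ell=A_\ell A_\ell^T/N_\ell$. We assume $K_0\succ0$.

The kernels form a Markov chain with Wishart steps. With respect to the invariant measure $\det(K)^{-(P+1)/2}dK$, a step of width $N_\ell\ge P$ has density proportional to $w_{N_\ell}(K_{\ell-1}^{-1}K_\ell)$, where
$$w_N(B)=\det(B)^{N/2}e^{-N\operatorname{Tr}B/2}.$$
When the last kernel is fixed at $K_{\rm end}\succ0$, the others have joint density proportional to
$$\prod_\ell w_{N_\ell}(K_{\ell-1}^{-1}K_\ell).\tag{1}$$

We treat two chains together.

* A **chain with readout** has $n$ hidden steps of width $N$, followed by a readout step of width $Y\ge P$. With $n=L$, $Y=N_{L+1}$ and $K_{\rm end}=K_{L+1}$, this is the posterior studied by Aitchison (2020).
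* A **pinned chain** has only the $n$ hidden steps. For it we set $1/Y=0$ in all formulas. With $n=L+1$, it is the posterior when $N_{L+1}=N$. With $n=L$, it is the posterior given $K_L$, for any number of outputs and any likelihood, because the labels depend on the hidden layers only through $K_L$.

### 2.1 The interpolation formula

The law (1) is unchanged by applying a common congruence to all kernels. We therefore take
$$K_0=I,\qquad K_{\rm end}=e^\Lambda,\qquad \Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_P).$$
Let $t_a,t'_a>0$ be the unique solution of
$$n\log t_a+\log t_a'=\lambda_a,\qquad t'_a=1+\tfrac NY(t_a-1),\tag{2}$$
and let $T=\operatorname{diag}(t_a)$. The general form of the interpolation formula is $K_\ell=T^\ell$. For a pinned chain, this is $K_\ell=e^{\ell\Lambda/n}$.

We write $\operatorname{eig}$ for the vector of eigenvalues in decreasing order. We compare kernels using the normalised invariant distance
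$$\operatorname{dist}(K,K')=P^{-1/2}\,\|\log\operatorname{eig}(K^{-1}K')\|_2 .$$

## 3 The prior view on logarithms of kernels

To keep all sums finite, we first truncate the prior. Consider $r$ steps of arbitrary widths $N_m\ge P$, and choose integer cutoffs $M_m\ge N_m+P+2$. The **truncated chain** is
$$K_m=\tfrac{M_m}{N_m}K_{m-1}^{1/2}F_mF_m^TK_{m-1}^{1/2},$$
where $F_m$ is the top-left $P\times N_m$ corner of an independent Haar orthogonal matrix of size $M_m$. As the cutoffs grow, its law given $K_r=K_{\rm end}$ converges to (1) in total variation (Appendix A.2).

We compare it with the additive walk that starts from $X_0=0$ and follows
$$X_m=X_{m-1}+\log\tfrac{M_m}{N_m}\,I-\sum_{k=N_m}^{M_m-1}z_{mk}z_{mk}^T,\tag{3}$$
where the $z_{mk}\sim\mathcal N\big(0,(k-P/2)^{-1}I\big)$ are independent. Define
$$h(u)=\log\frac{\sinh(u/2)}{u/2},\qquad \Psi(p)=\sum_{i<j}h(p_i-p_j).$$

**Theorem 1.** *There are a constant $c>0$ and a continuous function $R$ of the vectors $z_{mk}$, invariant under a common rotation, with*
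$$0\le R\le\frac1{48}\sum_{m,k}|z_{mk}|^4,\tag{4}$$
*such that for every measurable $\phi\ge0$ the truncated chain satisfies*
$$\mathbb E\,\phi\big((\log\operatorname{eig}K_m)_{m\le r}\big)=c\,\mathbb E\Big[\phi\big((\operatorname{eig}X_m)_{m\le r}\big)\,e^{\Psi(\operatorname{eig}X_r)/2-R}\Big].$$
*For every $\Lambda\prec\sum_m\log(M_m/N_m)I$, the law of $(\log\operatorname{eig}K_m)_m$ given $K_r=e^\Lambda$ is the law of $(\operatorname{eig}X_m)_m$ under the walk conditioned on $X_r=\Lambda$ and reweighted by $e^{-R}$.*

The proof is in Appendix A. The term $\Psi$ depends only on the endpoint, so it cancels from the posterior. We will see that $R$ has size at most of order $P^2(n/N+1/Y)$. For $n\ll N$ this is small compared with the number of entries in a kernel, which makes it harmless.

## 4 The posterior view on kernel interpolation

Define
$$\tau=\frac{nP}{N},\qquad \delta=\frac P{nN}+\frac PY,\qquad \varepsilon=\sqrt{\frac nN}+\delta^{1/8}.$$
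We will need $\varepsilon$ to be small, but we place no restriction on $\tau$. For a pinned chain $\delta\le1/n$, so $\varepsilon$ is small whenever $1\ll n\ll N$, uniformly over all $P\le N$. It is also small at fixed depth if $P\ll N$.

For $s\in[0,1]$, let $\Gamma_s$ be a symmetric matrix whose entries on and above the diagonal are independent centred Gaussians, with
$$\operatorname{Var}(\Gamma_s)_{aa'}=(1+\mathbf 1_{a=a'})\,s(1-s)\,\frac nN\,\frac{\log t_a-\log t_{a'}}{t_a-t_{a'}}.\tag{5}$$
The last ratio means $1/t_a$ when $t_a=t_{a'}$.

**Theorem 2.** *For every $\kappa\ge1$ there are $C,\varepsilon_0>0$ with the following property. Let the kernels have law (1), and suppose that $\varepsilon\le\varepsilon_0$ and that all $t_a,t_a'$ lie in $[1/\kappa,\kappa]$.*

*(a) For $0\le\ell<\ell'\le n$ and $s=(\ell'-\ell)/n$, the kernels can be coupled with $\Gamma_s$ so that*
$$\frac1P\,\mathbb E\,\Big\|\log\operatorname{eig}(K_\ell^{-1}K_{\ell'})-\operatorname{eig}\big((\ell'-\ell)\log T+\Gamma_s\big)\Big\|_1\le C\Big(\varepsilon\sqrt\tau+\sqrt{P/Y}\Big).\tag{6}$$

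*(b) For $\ell\le n$ and $\omega=\sqrt{\tau+P/Y}$,*
$$\mathbb E\operatorname{dist}(K_\ell,T^\ell)\le C\Big(\omega+\sqrt{\omega\operatorname{dist}(K_0,K_{\rm end})}\Big).\tag{7}$$

The proof is in Appendix B. The assumption on $t_a,t'_a$ limits the change in a single layer. It holds with $\kappa=e^{\|\Lambda\|_{\rm op}}$, because $\log t_a$ and $\log t'_a$ have the same sign. For a pinned chain, it allows $K_0^{-1}K_{\rm end}$ to have a condition number exponential in the depth.

With $P$ and $L$ fixed and $N,Y\to\infty$ in any ratio, part (b) recovers the interpolation formula. Part (a) gives the next term. For $s$ away from $0$ and $1$, the eigenvalues of $\Gamma_s$ have order $\sqrt\tau$. The error in (6) is of smaller order when $\varepsilon\to0$ and $Y\gg N/n$.

There are three regimes. Let $\sigma_v$ be the centred semicircle law of variance $v$, let $s\cdot\mu$ be the law $\mu$ dilated by $s$, and let $\boxplus$ denote free additive convolution.

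**Corollary 3.** *Take a sequence of chains with $\varepsilon\to0$ and $\|\Lambda\|_{\rm op}$ bounded, and layers with $\ell/n\to s\in(0,1)$. Let $\mu_\ell$ be the empirical law of $\log\operatorname{eig}(K_0^{-1}K_\ell)$.*

1. *If $\tau\to0$, then $\mathbb E\operatorname{dist}(K_\ell,T^\ell)\to0$.*
2. *If $\tau\to\tau_0\in(0,\infty)$ and the empirical law of the $\lambda_a$ converges to $\mu$, then*
$$\mu_\ell\to(s\cdot\mu)\boxplus\sigma_{s(1-s)\tau_0}.\tag{8}$$
3. *If $\tau\to\infty$, then $\tau^{-1/2}\cdot\mu_\ell\to\sigma_{s(1-s)}$.*

*The measures converge weakly, in probability. In particular, $\operatorname{dist}(K_\ell,T^\ell)\to0$ in probability if and only if $nP/N\to0$.*

The proof is in Appendix C. In the first regime, the data determine the hidden kernels. In the second, the data and the sampling noise contribute at the same order. In the third, the output kernel has no effect on the hidden relative spectrum at leading order, although the network fits the outputs exactly.

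## 5 Related work

Equation (2) is due to Aitchison (2020), and Yang et al. (2023) developed it into a general infinite-width limit with fixed data and depth. Zavatone-Veth et al. (2021) computed the leading finite-width correction to the mean kernels. Li and Sompolinsky (2021) used methods from statistical physics to treat $P\propto N$ with a fixed number of outputs. Fischer et al. (2024) and Gawade et al. (2026) studied the most probable kernels. Theorem 2 concerns posterior samples, with data, depth and outputs all allowed to grow.

The parameter $LP/N$ was identified by Hanin and Zlokapa (2023), for the evidence and predictions of single-output networks. Bassetti et al. (2025) gave exact mixture formulas for the predictions with several outputs. Hanin and Jiang (2026) studied predictions of shaped nonlinear networks to first order in $LP/N$. Li et al. (2026) obtained a free log-normal limit for the spectrum under the prior. These last two works take limits in stages, first in width and depth and then in the data. To our knowledge, neither the posterior law (8) nor the necessary and sufficient condition in Corollary 3 was known, even as an iterated limit.

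Technically, Theorem 1 is a real counterpart of Klyachko's (2000) correspondence between products and sums of complex matrices, which needs no remainder. For real matrices, Alekseev et al. (2001) showed that the attainable spectra agree, and Rouvière (2014) studied correction factors on general symmetric spaces. What we add is the explicit remainder (4), with a constant independent of dimension. The rank-one densities used to derive it are classical (see Forrester and Rains, 2005). The form of (8) is suggested by the known link between long products of complex matrices and non-intersecting Brownian motions (see Ahn, 2022). The use of Laplace eigenfunctions for normal approximation in Lemma 6 follows Meckes (2009).

## 6 Conclusions

We have shown that the geometric interpolant is the centre of an approximately Gaussian bridge, whose spectral width is $\sqrt{LP/N}$. This gives the width at which the interpolation formula fails, and a closed form for the spectrum when it does.

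The results have limits. We require $N\ge P$ and $L\ll N$, and Theorem 2 does not cover fixed depth with $P\propto N$. If the number of outputs is neither equal to $N$ nor much larger than $P$, the theorem describes the hidden layers only conditionally on $K_L$. We have not optimised the exponents in the error bounds.

## A Logarithms of kernels: prior viewpoint

### A.1 Rank-one steps

Consider one truncated step from $K$, with width $N$ and cutoff $M$. Let $F^{(k)}$ be the $P\times k$ corner of the Haar matrix, and put
$$K^{(k)}=\tfrac MNK^{1/2}F^{(k)}F^{(k)T}K^{1/2}.$$
Then $K^{(M)}=\frac MNK$, and $K^{(N)}$ is the next kernel. Given $K^{(M)},\dots,K^{(k+1)}$, the law of $F^{(k+1)}$ is invariant under right rotations. Hence
$$K^{(k)}=(K^{(k+1)})^{1/2}(I-uu^T)(K^{(k+1)})^{1/2},\tag{9}$$
where $u$ is independent of these earlier kernels and consists of $P$ coordinates of a uniform unit vector in $\mathbb R^{k+1}$. Its density is proportional to $(1-|u|^2)^{(k-P-1)/2}$.

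Let $x_1>\dots>x_P$, let $y=\operatorname{eig}(\operatorname{diag}x-zz^T)$, and write $V(x)=\prod_{i<j}(x_i-x_j)$. Evaluating the characteristic polynomial at $x_i$ gives
$$z_i^2=\prod_j(x_i-y_j)\Big/\prod_{j\ne i}(x_i-x_j).$$
This is a bijection from the interlacing region $x_1>y_1>\dots>x_P>y_P$ to positive vectors $(z_i^2)$. By Cauchy's determinant, its Jacobian has modulus $V(y)/V(x)$. Also $\prod_i|z_i|=V(x)^{-1}\prod_{i,j}|x_i-y_j|^{1/2}$. So Lebesgue measure $dz$ maps to
$$V(y)\prod_{i,j}|x_i-y_j|^{-1/2}\,dy.$$

Write $\varrho=\sum_i(p_i-q_i)$. Subtracting $zz^T$, with $z\sim\mathcal N(0,(k-P/2)^{-1}I)$, therefore moves the spectrum from $p$ to $q$ with density proportional to
$$e^{-(k-P/2)\varrho/2}\,V(q)\prod_{i,j}|p_i-q_j|^{-1/2},\tag{10}$$
and here $\varrho=|z|^2$.

For (9), take $x=e^p$, $y=e^q$ and $z_i=e^{p_i/2}u_i$. Comparing determinants gives $1-|u|^2=e^{-\varrho}$. The logarithmic spectrum thus moves with density proportional to
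$$e^{-(k-P-1)\varrho/2}\,e^{\sum_i(q_i-p_i/2)}\,V(e^q)\prod_{i,j}|e^{p_i}-e^{q_j}|^{-1/2}.\tag{11}$$
Both densities live on the same interlacing region, and their constants depend only on $k$ and $P$.

Substitute $|e^u-e^v|=e^{(u+v)/2}|u-v|e^{h(u-v)}$ into (11). Apart from the first factor, the linear terms in the exponent sum to $-(P+2)\varrho/4$. Together with the first factor, they give the exponential in (10). So the ratio of (11) to (10) is
$$\exp\Big(\Psi(q)-\tfrac12\sum_{i,j}h(p_i-q_j)\Big)=\exp\Big(\tfrac12\Psi(q)-\tfrac12\Psi(p)-\mathcal R(p,q)\Big),\tag{12}$$
where, because $h$ is even and $h(0)=0$,
$$\begin{aligned}\mathcal R(p,q)&=\tfrac14\sum_{i,j}\big[h(p_i-q_j)+h(q_i-p_j)-h(p_i-p_j)-h(q_i-q_j)\big]\\&=\tfrac14\sum_{i,j}\int_{q_i}^{p_i}\!\!\int_{q_j}^{p_j}h''(u-v)\,dv\,du .\end{aligned}$$
We have $h''(u)=u^{-2}-(2\sinh(u/2))^{-2}\ge0$. The expansion $h(u)=\sum_{k\ge1}\log(1+u^2/(4\pi^2k^2))$ gives $h''\le\sum_k1/(2\pi^2k^2)=1/12$. Since $q_i\le p_i$, it follows that
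$$0\le\mathcal R(p,q)\le\varrho^2/48.$$

Both transition laws are weakly continuous in $p$, and (12) is continuous. Testing against compactly supported continuous functions therefore extends the relation between them to $p$ with repeated entries.

In both chains the spectra are Markov, by isotropy. Subtract the vectors in (3) in order of decreasing $k$, and multiply (12) over all rank-one steps. The function $\Psi$ is unaffected by the scalar shifts $\log(M_m/N_m)$, and $\Psi(0)=0$, so its terms telescope. Taking $R$ to be the sum of the terms $\mathcal R$ proves (4) and the identity in Theorem 1.

### A.2 Conditioning and removing the cutoffs

Let $Z$ be the matrix with columns $z_{mk}$. The condition $X_r=\Lambda$ reads
$$ZZ^T=S:=\sum_m\log(M_m/N_m)\,I-\Lambda.\tag{13}$$
Under this condition $Z=S^{1/2}U$, where $U$ has orthonormal rows. With respect to the uniform law, $U$ has density proportional to $\exp(-\frac12\sum(k-P/2)|z_{mk}|^2)$. This law depends continuously on $S\succ0$, and so does its reweighting by $e^{-R}$.

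The truncated step has a scaled matrix beta law. Its conditioned chain is given by (1), with $w_N(B)$ replaced by
$$\det(B)^{N/2}\det(I-NB/M)^{(M-N-P-1)/2}$$
when the eigenvalues of $B$ are below $M/N$, and by zero otherwise. This function is bounded, continuous and integrable. The conditioned law is therefore continuous in $\Lambda$ where $S\succ0$.

By Bayes' rule and rotation invariance, the last assertion of Theorem 1 holds for almost every $\Lambda$. Continuity gives it for every $\Lambda$ with $S\succ0$. This completes the proof of Theorem 1. ∎

As $M\to\infty$, the function above converges to $w_N(B)$. It is eventually at most $\det(B)^{N/2}e^{-N\operatorname{Tr}B/4}$, which is bounded and integrable. By dominated convergence, the conditioned truncated chain converges to (1) in total variation.

### A.3 Reordering layers

**Lemma 4.** *Under (1), the law of $\operatorname{eig}(K_\ell^{-1}K_{\ell'})$ equals that of $\operatorname{eig}K_{\ell'-\ell}$ in the chain with the same endpoints in which steps $\ell+1,\dots,\ell'$ come first.*

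*Proof.* Under the prior, write $K_m=(g_1\cdots g_m)(g_1\cdots g_m)^T$. Here the $g_m$ are independent square matrices whose laws are invariant under left and right orthogonal multiplication. Split the full product as $G_1G_2G_3$, with $G_2=g_{\ell+1}\cdots g_{\ell'}$. Then $\operatorname{eig}(K_\ell^{-1}K_{\ell'})=\operatorname{eig}(G_2G_2^T)$.

Condition on the singular values of $G_2$. Each of $G_1,G_2$ has the law of its transpose. So $G_1G_2$ and $(G_2G_1)^T$ have the same law. By invariance of $G_3$, the singular values of $G_1G_2G_3$ and $G_2G_1G_3$ then have the same law too. This proves the claim for almost every $\Lambda$, and continuity of (1) proves it for all $\Lambda$. ∎

## B Kernel interpolation: posterior viewpoint

In this appendix, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and those written $C$, depend only on $\kappa$. We take $\varepsilon_0$ sufficiently small. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_1$ is the trace norm. A GOE matrix has variance $1$ off the diagonal and $2$ on it. We write $\mathcal W_2$ for the quadratic Wasserstein distance.

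We use the following known results.

* **(F1)** A log-concave density $f$ on $\mathbb R^m$, with mean $\bar x$ and covariance $\mathcal C$, satisfies $C^{-m}\le f(\bar x)\sqrt{\det\mathcal C}\le\sup f\,\sqrt{\det\mathcal C}\le C^m$ for a universal $C$. This follows from Klartag and Lehec (2024, Eqs. 5–6) and the bound $\sup f\le e^mf(\bar x)$ of Fradelizi (1997).
* **(F2)** If $\pi$ is standard Gaussian, then $\mathcal W_2^2(\nu,\pi)\le2\operatorname{KL}(\nu\|\pi)$ (Talagrand, 1996). If $\pi$ is a product of uniform laws on $P\times d$ matrices with orthonormal rows, $d>P$, then $\mathcal W_2^2(\nu,\pi)\le(C/d)\operatorname{KL}(\nu\|\pi)$. This follows by projection from the log-Sobolev inequality on products of $SO(d)$ (Meckes, 2019, Ch. 5) and Otto and Villani (2000).
* **(F3)** Suppose a centred random vector $\eta$ satisfies $\mathbb E[\eta\,\phi(\eta)]=\mathbb E[\mathcal T(\eta)\nabla\phi(\eta)]$ for smooth $\phi$. Then $\mathcal W_2^2(\eta,\mathcal N(0,\sigma^2I))\le\sigma^{-2}\mathbb E\|\mathcal T-\sigma^2I\|_{\rm HS}^2$ (Ledoux et al., 2015, Proposition 3.1).
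* **(F4)** For a standard Gaussian $P\times d$ matrix with $d\ge P$, all singular values lie within $\sqrt P+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).
* **(F5)** For symmetric $A,B$, both $\operatorname{eig}(A+B)-\operatorname{eig}A$ and $\log\operatorname{eig}(e^Ae^B)-\operatorname{eig}A$ are majorised by $\operatorname{eig}B$. Also, $\operatorname{eig}(A+B)$ is majorised by $\log\operatorname{eig}(e^Ae^B)$. The vector of singular values is $1$-Lipschitz for $\|\cdot\|_F$ (Bhatia, 1997, Chs. III, IV and IX).

Fix a set $\mathcal M$ of consecutive steps, and let $x$ be the logarithmic spectrum of the kernel after them relative to the kernel before them. By Lemma 4, we may put these steps first. We then work with the truncated chain and apply Theorem 1. Our bounds are uniform in the cutoffs once those are large. They pass to (1) because moments and Wasserstein distances are lower semicontinuous under weak convergence.

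### B.1 Blocks and the interpolant

Put
$$b=\lceil P\delta^{-1/4}/n\rceil,\qquad d=nb,\qquad b'=\lceil P\delta^{-1/4}\rceil.$$
Use the cutoff $N+Jb$ for hidden steps and $Y+Jb'$ for the readout, with $J$ large.

For $i\le J$, the $i$th *hidden block* consists of the $d$ vectors $z_{mk}$ with $m$ hidden and $N+(i-1)b\le k<N+ib$. The $i$th *readout block* consists of the $b'$ readout vectors with $Y+(i-1)b'\le k<Y+ib'$. A pinned chain has no readout blocks. We call a block odd or even according to $i$.

Index all blocks by $j$. Let $Z_j\in\mathbb R^{P\times d_j}$ hold the vectors of block $j$, and let $c_j$ be the mean of $k+\frac12$ over the block. Then $P/d_j\le\varepsilon^2$, so $d_j\ge P+2$. Also
$$b/N\le1/N+(P/nN)^{3/4},\qquad b'/Y\le2(P/Y)^{3/4}.\tag{14}$$
Comparison with integrals gives
$$\sum_{\rm hidden}\frac{d_j}{c_j^2}\asymp\frac nN,\qquad\sum_{\rm readout}\frac{d_j}{c_j^2}\asymp\frac1Y,\tag{15}$$
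and the same holds for the blocks of either parity.

Let $\rho=nb^2/N^2+b'^2/Y^2$. We have $n(P/nN)^{3/2}=\sqrt\tau\,P/(nN)=(P/N)\sqrt{P/(nN)}$. So (14) and $P\le N$ give
$$\rho\lesssim\varepsilon,\qquad \rho\lesssim\varepsilon\sqrt\tau+\sqrt{P/Y}.\tag{16}$$

Consider the interval of $\theta$ on which $1+\theta/N$ and $1+\theta/Y$ both lie in $[1/(2\kappa),2\kappa]$. On it, $c_j+\theta\asymp c_j$. For large $J$, the midpoint rule gives
$$\log\frac{N+Jb}N-\sum_{\rm hidden}\frac b{c_j+\theta}=\log\Big(1+\frac\theta N\Big)+O(b^2/N^2),\tag{17}$$
and likewise for the readout with $Y$ and $b'$. Hence the equation $\sum_jd_j/(c_j+\theta)=S_{aa}$ takes the form
$$n\log(1+\theta/N)+\log(1+\theta/Y)+O(\rho)=\lambda_a.$$

Without the error term, the solution is $N(t_a-1)$, by (2). At the two ends of the interval, the logarithmic terms differ from $\lambda_a$ by at least $\log2$, in opposite directions. So the full equation has a root $\theta_a$ in the interval. Both logarithms increase with $\theta$, and therefore
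$$n\,|\log(1+\theta_a/N)-\log t_a|+|\log(1+\theta_a/Y)-\log t_a'|\lesssim\rho.\tag{18}$$

Let $\Theta=\operatorname{diag}(\theta_a)$ and $\Sigma_j=(c_jI+\Theta)^{-1}$. Let $\gamma$ be the law under which all columns are independent, with those of $Z_j$ drawn from $\mathcal N(0,\Sigma_j)$. By construction, $\mathbb E_\gamma ZZ^T=S$.

Let $\Pi_j$ be the coordinate projection onto the columns of block $j$ that belong to steps in $\mathcal M$, and put
$$A=\sum_jZ_j\Pi_jZ_j^T-\mathbb E_\gamma\sum_jZ_j\Pi_jZ_j^T.\tag{19}$$
Let $u_{\mathcal M}$ be the sum of the vector $\log t$ over the hidden steps in $\mathcal M$, plus $\log t'$ if $\mathcal M$ contains the readout. Its entries are decreasing. By Theorem 1, (17) and (18), we can represent $x$ as
$$x=\operatorname{eig}\big(\operatorname{diag}u_{\mathcal M}+O(\rho)-A\big),\tag{20}$$
where $O(\rho)$ is a diagonal matrix with entries of that order. Here $Z$ has the conditioned and reweighted law from Theorem 1, which we call $Q$.

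### B.2 Entropy bounds

Let $\tilde Q$ be $\gamma$ conditioned on $ZZ^T=S$. Under this condition, $\sum|z_{mk}|^2$ and $\sum z_{mk}^T\Theta z_{mk}$ are constants. Thus
$$\frac{dQ}{d\tilde Q}\propto e^{-D-R},\qquad D=\frac12\sum_j\ \sum_{(m,k)\in\text{block }j}\big(k+\tfrac12-c_j\big)|z_{mk}|^2 .$$
A subscript $\pm$ denotes restriction to the blocks of one parity.

**Lemma 5.** $\operatorname{KL}(Q\|\tilde Q)\lesssim\varepsilon^2P^2$ *and* $\operatorname{KL}(Q_\pm\|\gamma_\pm)\lesssim P^2$.

*Proof.* Let $f$ and $f_\pm$ be the densities, under $\gamma$, of $\sum_jZ_jZ_j^T$ and of its parts of each parity. Since $d_j\ge P+2$, they are convolutions of continuous log-concave Wishart densities, so they are continuous and log-concave. For symmetric $B$,
$$\operatorname{Var}_\gamma\operatorname{Tr}(BZ_jZ_j^T)=2d_j\operatorname{Tr}(B\Sigma_jB\Sigma_j)\asymp d_jc_j^{-2}\|B\|_F^2.$$
By (15), all three covariances are comparable to $n/N+1/Y$ times the identity. The mean of $f$ is $S$. So (F1) gives
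$$\frac{d\tilde Q_\pm}{d\gamma_\pm}=\frac{f_\mp\big(S-\sum_\pm Z_jZ_j^T\big)}{f(S)}\le e^{CP^2}.\tag{21}$$
Write $\mathcal K=\operatorname{KL}(Q\|\tilde Q)$, which is finite by compactness. Then (21) implies
$$\operatorname{KL}(Q_\pm\|\gamma_\pm)\le\mathcal K+CP^2.\tag{22}$$

Next we bound $R$. By (21) and a chi-squared tail bound,
$$\tilde Q\big(\|\Sigma_j^{-1/2}Z_j\|_F^2>u\big)\le e^{CP^2}2^{d_jP/2}e^{-u/4}.$$
Hence $\mathbb E_{\tilde Q}\|Z_j\|_F^4\lesssim d_j^2P^2/c_j^2$.

The law $\tilde Q$ is invariant under separate right rotations of the blocks. So each column $z$ of $Z_j$ has $\mathbb E_{\tilde Q}|z|^4\le3\mathbb E_{\tilde Q}\|Z_j\|_F^4/d_j^2$. By (4) and (15),
$$\mathbb E_{\tilde Q}R\lesssim P^2(n/N+1/Y)\le\varepsilon^2P^2 .$$
The same invariance gives $\mathbb E_{\tilde Q}D=0$. Jensen's inequality for the normalising constant, together with $R\ge0$, now yields
$$\mathcal K\le C\varepsilon^2P^2+\mathbb E_Q[-D].\tag{23}$$

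Under $\gamma$, we have $D_\pm=\frac12\sum_i\alpha_ig_i^2$ with independent standard Gaussians $g_i$. The weights are the numbers $(k+\frac12-c_j)/(c_j+\theta_a)$, and they sum to zero. Their numerators have modulus at most $P\delta^{-1/4}/n$ in hidden blocks, and at most $P\delta^{-1/4}$ in readout blocks. Therefore
$$\max_i|\alpha_i|\lesssim\delta^{3/4},\qquad\sum_i\alpha_i^2\lesssim P^3\delta^{-1/2}\Big(\frac1{nN}+\frac1Y\Big)=P^2\delta^{1/2}.$$
It follows that
$$\log\mathbb E_\gamma e^{-\delta^{-1/4}D_\pm}=-\tfrac12\sum_i\log(1+\delta^{-1/4}\alpha_i)\lesssim P^2 .$$
The Donsker–Varadhan inequality and (22) give $\mathbb E_Q[-D_\pm]\le\delta^{1/4}(\mathcal K+CP^2)$. Substitute this into (23) and use $\delta^{1/4}\le\varepsilon^2\le1/4$ to obtain $\mathcal K\lesssim\varepsilon^2P^2$. The second claim follows from (22). ∎

From now on $Z\sim Q$. Put $\Phi_j=\Sigma_j^{-1/2}Z_j$. Applying (F2) to each parity, we can write
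$$\Phi_j=\Phi_j^0+\Delta_j,\qquad\mathcal E:=\sum_j\|\Delta_j\|_F^2,\qquad\mathbb E\,\mathcal E\lesssim P^2,\tag{24}$$
where the $\Phi_j^0$ of each parity are independent standard Gaussian matrices. By (F4),
$$\mathbb E\|\Phi_j^0\|_{\rm op}^4\lesssim d_j^2,\qquad\mathbb E\big\|(\Phi_j^0\Phi_j^{0T})^{1/2}-\sqrt{d_j}\,I\big\|_F^4\lesssim P^4.\tag{25}$$

### B.3 Distance from the interpolant: proof of Theorem 2(b)

Substitute (24) into (19), and write $A=A_1+A_2$ with
$$A_2=\sum_j\Sigma_j^{1/2}\Delta_j\Pi_j\Delta_j^T\Sigma_j^{1/2}\succeq0.$$
The matrix $A_1$ has two parts. The first is a sum of centred Wishart matrices, independent within each parity, whose squared Frobenius norms have means $O(P^2d_j/c_j^2)$. The second is a sum of cross terms, with norms $O(\|\Phi_j^0\|_{\rm op}\|\Delta_j\|_F/c_j)$. By Cauchy–Schwarz, (24) and (25),
$$\mathbb E\|A_1\|_F\lesssim P\Big(\sum_{j:\,\Pi_j\ne0}d_j/c_j^2\Big)^{1/2}.\tag{26}$$
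This holds for any choice of the coordinate projections $\Pi_j$.

Since $A\succeq A_1$, the negative part of $A$ has Frobenius norm at most $\|A_1\|_F$. Replacing each $\Pi_j$ by $I-\Pi_j$ turns $A$ into $-A$, because $ZZ^T=S=\mathbb E_\gamma ZZ^T$. The positive part is therefore controlled in the same way. By (15), $\mathbb E\|A\|_F\lesssim\sqrt P\,\omega$. Then (16), (20) and (F5) give
$$\mathbb E\|x-u_{\mathcal M}\|_2\lesssim\sqrt P\,\omega.\tag{27}$$

We now pass from spectra to matrices, working in the original chain (1). Put
$$x=\log\operatorname{eig}K_\ell,\qquad x'=\log\operatorname{eig}(K_\ell^{-1}e^\Lambda),\qquad u=\ell\log t,\qquad u'=\lambda-u.$$
The bound (27) applies to both $x-u$ and $x'-u'$.

Write $K_\ell=T^{\ell/2}e^HT^{\ell/2}$, so that $\operatorname{dist}(K_\ell,T^\ell)=\|H\|_F/\sqrt P$. By (F5), $x$ majorises $\operatorname{eig}(\operatorname{diag}u+H)$. Likewise, $x'$ majorises $\operatorname{eig}(\operatorname{diag}u'-H)$, and hence also the diagonal of that matrix. As $u$ is decreasing,
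$$\|x\|_2^2\ge\|u\|_2^2+2\sum_au_aH_{aa}+\|H\|_F^2,\qquad\langle u,x'\rangle\ge\langle u,u'\rangle-\sum_au_aH_{aa}.$$
Adding twice the second inequality to the first gives
$$\|H\|_F^2\le\|x-u\|_2^2+2\|u\|_2\big(\|x-u\|_2+\|x'-u'\|_2\big).$$
Finally, $\|u\|_2\le\|\lambda\|_2=\sqrt P\operatorname{dist}(K_0,K_{\rm end})$. Taking square roots and expectations proves (7). ∎

### B.4 Corners of random projections

**Lemma 6.** *Let $\beta$ be the $P\times P$ corner of a uniformly random orthogonal projection of rank $sd$ in $\mathbb R^d$, and let $\eta=\beta-sI$. Then $\mathbb E\eta=0$, and for fixed $P\times P$ matrices $B_1,B_2$,*
$$\mathbb E\|B_1\eta B_2\|_F^2\le\|B_1\|_F^2\|B_2\|_F^2/d.\tag{28}$$
*Moreover, $\eta$ can be coupled with a GOE matrix $G$ so that*
$$\mathbb E\big\|\eta-\sqrt{s(1-s)/d}\;G\big\|_F^2\le32P^3/d^2.\tag{29}$$

*Proof.* Assume $0<s<1$, since otherwise $\eta=0$. Call the projection $\Omega$. Let $\partial_{pq}$ be the derivative along conjugation by rotations in the $(p,q)$ coordinate plane. The generators $E_{pq}=e_pe_q^T-e_qe_p^T$ satisfy
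$$\sum_{p<q}E_{pq}^2=-(d-1)I,\qquad \sum_{p<q}E_{pq}\Omega E_{pq}=\Omega-sdI.$$
Hence $\sum_{p<q}\partial_{pq}^2\Omega=-2d(\Omega-sI)$. For symmetric $B$, padded with zeros to size $d$, we also have
$$\sum_{p<q}(\partial_{pq}\operatorname{Tr}B\beta)^2=2\|\Omega B-B\Omega\|_F^2=4\operatorname{Tr}\big(B\beta B(I-\beta)\big).$$
Integration by parts now gives the hypothesis of (F3) on the space of symmetric matrices, with
$$\langle\mathcal TB,B\rangle=\tfrac2d\operatorname{Tr}\big(B\beta B(I-\beta)\big).$$

Let $\sigma^2=2s(1-s)/d$. The covariance of $\eta$ is $\mathbb E\mathcal T$. Since $0\preceq\beta\preceq I$ and $\mathbb E\beta=sI$, its norm is at most $\frac2d\min(s,1-s)\le2\sigma^2\le1/d$. This gives (28), and also $\mathbb E\|\eta\|_F^2\le2\sigma^2P^2$.

The operator $\frac d2(\mathcal T-\sigma^2I)$ sends $B$ to the symmetric part of $(1-s)\eta B-sB\eta-\eta B\eta$. Its Hilbert–Schmidt norm is at most $\sqrt P\|\eta\|_F+\|\eta\|_F^2\le2\sqrt P\|\eta\|_F$. Now (F3) gives (29). ∎

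### B.5 Gaussian fluctuations: proof of Theorem 2(a)

Here $\mathcal M$ consists of $sn$ hidden steps. So $\Pi_j$ has rank $sd$ on hidden blocks and vanishes on readout blocks. Sums below run over hidden blocks. We will repeatedly use
$$P/N\le\varepsilon\sqrt\tau,\qquad P^3\sum_jc_j^{-2}\lesssim\tau P\cdot P/d\le\varepsilon^2\tau P.\tag{30}$$

Write $\Phi_j=W_j^{1/2}U_j$, with $W_j=\Phi_j\Phi_j^T$. Under $\tilde Q$, the $U_j$ are independent and uniform given $W=(W_j)$. Apply (F2) conditionally on $W$, and use the chain rule for relative entropy and Lemma 5. This gives independent uniform matrices $U_j^0$, independent of $W$, such that
$$\mathbb E\sum_j\|U_j-U_j^0\|_F^2\lesssim\varepsilon^2P^2/d .$$
Put
$$\eta_j=U_j^0\Pi_jU_j^{0T}-sI,\qquad\zeta_j=U_j\Pi_jU_j^T-U_j^0\Pi_jU_j^{0T}.$$
Then $\|\zeta_j\|_{\rm op}\le1$ and $\mathbb E\sum_j\|\zeta_j\|_F^2\lesssim\varepsilon^2P^2/d$. Couple each $\eta_j$ with a GOE matrix $G_j$ as in Lemma 6, independently over $j$.

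Let $A_{\rm out}$ be the sum of $Z_jZ_j^T$ over the readout blocks, minus its mean under $\gamma$. The corresponding centred sum over hidden blocks is $-A_{\rm out}$. Therefore
$$A=-sA_{\rm out}+\Xi_1+\Xi_2+\Xi_3+\Gamma',$$
where
$$\begin{aligned}
\Xi_1&=\sum_j\Sigma_j^{1/2}W_j^{1/2}\zeta_jW_j^{1/2}\Sigma_j^{1/2},\\
\Xi_2&=\sum_j\Sigma_j^{1/2}\big(W_j^{1/2}\eta_jW_j^{1/2}-d\eta_j\big)\Sigma_j^{1/2},\\
\Xi_3&=\sum_jd\,\Sigma_j^{1/2}\big(\eta_j-\sqrt{s(1-s)/d}\,G_j\big)\Sigma_j^{1/2},\\
\Gamma'&=\sqrt{s(1-s)d}\,\sum_j\Sigma_j^{1/2}G_j\Sigma_j^{1/2}.
\end{aligned}$$
We treat the five terms in turn.

**The readout.** Use the decomposition of Appendix B.3, with projections that select the readout blocks. There $\operatorname{Tr}A_2\lesssim\mathcal E/Y$. So (24) and (26) give
$$\mathbb E\|A_{\rm out}\|_1\lesssim P^{3/2}/\sqrt Y+P^2/Y\lesssim P\sqrt{P/Y}.$$

**The term $\Xi_1$.** Splitting $\zeta_j$ into positive and negative parts gives
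$$\|W_j^{1/2}\zeta_jW_j^{1/2}\|_1\le\operatorname{Tr}(|\zeta_j|W_j)\le2\sqrt P\,\|\zeta_j\|_F\|\Phi_j^0\|_{\rm op}^2+2\|\Delta_j\|_F^2 .$$
By Cauchy–Schwarz, (15), (24), (25) and (30),
$$\mathbb E\|\Xi_1\|_1\lesssim\sqrt P\,\frac{\varepsilon P}{\sqrt d}\Big(\sum_j\frac{d^2}{c_j^2}\Big)^{1/2}+\frac{P^2}N\lesssim\varepsilon P\sqrt\tau .$$

**The term $\Xi_2$.** Put $H_j=W_j^{1/2}-\sqrt d\,I$. The bracket in $\Xi_2$ equals $\sqrt d(H_j\eta_j+\eta_jH_j)+H_j\eta_jH_j$. Given $W$, these brackets are independent and centred. So (28) gives
$$\mathbb E\big[\|\Xi_2\|_F^2\,\big|\,W\big]\lesssim\sum_jc_j^{-2}\big(P\|H_j\|_F^2+\|H_j\|_F^4/d\big).$$
Singular values are Lipschitz, so
$$\|H_j\|_F\le\big\|(\Phi_j^0\Phi_j^{0T})^{1/2}-\sqrt d\,I\big\|_F+\|\Delta_j\|_F.$$
Take the square root of the conditional bound, and then its expectation. By (24), (25) and (30),
$$\mathbb E\|\Xi_2\|_F\lesssim\Big(P^3\sum_jc_j^{-2}\Big)^{1/2}+\frac1N\,\mathbb E\Big[\sqrt{P\mathcal E}+\frac{\mathcal E}{\sqrt d}\Big]\lesssim\varepsilon\sqrt{\tau P}.$$

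**The term $\Xi_3$.** Its summands are independent and centred. By (29) and (30),
$$\mathbb E\|\Xi_3\|_F^2\lesssim P^3\sum_jc_j^{-2}\lesssim\varepsilon^2\tau P .$$

**The Gaussian term.** The $\Sigma_j$ are diagonal, so $\Gamma'$ has independent Gaussian entries on and above the diagonal. Their variances are
$$(1+\mathbf 1_{a=a'})\,s(1-s)\,n\sum_j\frac b{(c_j+\theta_a)(c_j+\theta_{a'})}.$$
By (14), (16) and (18), for large $J$ the sum is $1+O(\varepsilon)$ times
$$\int_0^\infty\frac{dv}{(v+Nt_a)(v+Nt_{a'})}=\frac1N\,\frac{\log t_a-\log t_{a'}}{t_a-t_{a'}}.$$
Rescaling the entries of $-\Gamma'$ thus gives a matrix $\Gamma_s$ with variances (5) and $\mathbb E\|\Gamma'+\Gamma_s\|_F\lesssim\varepsilon\sqrt{\tau P}$.

Combining the five bounds, and using $\|\cdot\|_1\le\sqrt P\|\cdot\|_F$, we obtain
$$\mathbb E\|A+\Gamma_s\|_1\lesssim P\big(\varepsilon\sqrt\tau+\sqrt{P/Y}\big).$$
By (F5), ordered eigenvalues are $1$-Lipschitz from the trace norm to the vector $1$-norm. Equations (16) and (20) now give (6). ∎

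## C The three regimes

We prove Corollary 3. Since $\Lambda$ is bounded, Theorem 2 applies with a fixed $\kappa$. Also $P/Y\le\delta\to0$, so the first statement follows from (7).

Now suppose that $\tau$ is bounded away from zero. Then $P=\tau N/n\to\infty$, and $n\to\infty$ because $\tau/n^2\le\delta$. From (2), uniformly in $a$,
$$|t_a-1|=O(1/n),\qquad|t_a'-1|=O\Big(\frac N{nY}\Big)=O\Big(\frac{P}{Y\tau}\Big)\to0 .$$
Hence $\|\ell\log T-s\Lambda\|_{\rm op}\to0$, and the last ratio in (5) tends to $1$ uniformly. The right side of (6) is $o(\sqrt\tau)$. So $\mu_\ell$ is within $o(\sqrt\tau)$, in expected $1$-Wasserstein distance, of the spectral law of
$$s\Lambda+\sqrt{s(1-s)\tau/P}\;G,$$
where $G$ is GOE.

By Pastur (1972), if the spectral laws of deterministic diagonal matrices $B$ converge to $\nu$, then those of $B+\sqrt{v/P}\,G$ converge in probability to $\nu\boxplus\sigma_v$. This gives the second statement. Dividing by $\sqrt\tau$ gives the third.

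Finally, suppose that $\tau$ does not tend to zero. Along a subsequence, the empirical law of the $\lambda_a$ converges to some $\mu$, and $\tau$ has a limit in $(0,\infty]$. By (F5),
$$\operatorname{dist}(K_\ell,T^\ell)\ge P^{-1/2}\|\log\operatorname{eig}K_\ell-\ell\log t\|_2 .$$
If the left side tended to zero in probability, then $\mu_\ell$ would converge to $s\cdot\mu$. When $\tau\to\infty$, this contradicts the third statement. When $\tau\to\tau_0<\infty$, it contradicts the second, because the variance of the law in (8) exceeds that of $s\cdot\mu$ by $s(1-s)\tau_0>0$. ∎
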